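\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Using trace equations to solve a bi-objective\\ tropical optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We examine the tropical problem of minimizing $\bm{x}^{-}\bm{A}\bm{x}$ and $\bm{x}^{-}\bm{B}\bm{x}$ simultaneously, which arises when alternatives are compared in pairs under two criteria. A theorem of Krivulin describes the Pareto frontier and all Pareto-optimal solutions of this problem. We give a short, self-contained proof of the theorem in its original generality. The proof shows that the frontier consists of the points $(\alpha,\beta)$ that satisfy the equations $\tr(\bm{A}\bm{C}^{\ast})=\alpha$ and $\tr(\bm{B}\bm{C}^{\ast})=\beta$, where $\bm{C}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}$. After scaling, each equation sets the maximum of two scalars equal to one, and the theorem follows by asking which scalar attains the maximum. The same equations describe the frontier for any number of criteria.
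\end{abstract}

\section{Introduction}

Tropical mathematics studies algebraic systems in which addition behaves like taking a maximum. Many minimax problems take a linear form in these systems, and can then be solved by matrix methods (see, e.g., \cite{Butkovic2010}). One such problem is to derive the scores of alternatives from their pairwise comparisons. It is treated by means of max-algebra in \cite{Elsner2004} for one criterion, and in \cite{Gursoy2013} for several. In particular, \cite[Theorem~3.1]{Gursoy2013} uses products of the comparison matrices to decide whether one vector is optimal for all criteria at once.

For two criteria, Krivulin \cite{Krivulin2018} found the entire Pareto frontier and all Pareto-optimal vectors. His proof reduces the problem to an inequality $\bm{C}\bm{x}\leq\bm{x}$, where $\bm{C}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}$, and quotes a solvability condition from \cite{Krivulin2015}. The condition is expanded by a binomial identity for traces, and solved for the parameters to produce a region in the $\alpha\beta$-plane. The frontier is then located on the boundary of the region with the help of a duality between two auxiliary functions. The later solutions of constrained problems in \cite{Krivulin2021,Krivulin2022} follow the same scheme. For a related bi-objective problem with pseudolinear objectives, the feasible region and certificates of optimality are described through cycles of a graph in \cite{Hassan2026}.

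In this paper, we prove the theorem of \cite{Krivulin2018} without constructing the region or examining its boundary. The main observation is that every regular solution of $\bm{C}\bm{x}\leq\bm{x}$ satisfies
\begin{equation*}
\tr(\bm{A}\bm{C}^{\ast})\leq\bm{x}^{-}\bm{A}\bm{x}\leq\alpha,
\qquad
\tr(\bm{B}\bm{C}^{\ast})\leq\bm{x}^{-}\bm{B}\bm{x}\leq\beta.
\end{equation*}
If the outer terms agree in both chains, neither objective can be improved. If they differ in one chain, its parameter can be lowered. The frontier is thus given by two equations, which are solved by inspection.

The theorem and the reduction to the matrix $\bm{C}$ are due to Krivulin, and bounds on $\bm{x}^{-}\bm{A}\bm{x}$ by traces of products occur in his work on single-objective problems \cite{Krivulin2015}. The solution of $\bm{C}\bm{x}\leq\bm{x}$ is classical, and so is the idea of certifying optimality by a tight constraint. Our contribution is the description of the frontier by trace equations and the proof that results from it. No result of the cited papers is assumed in this proof.

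Section~\ref{S-BCP} recalls the decision problem. In Section~\ref{S-BDPR}, we fix the notation and establish the preliminary facts. Section~\ref{S-SBOP} contains the theorem and its proof, and Section~\ref{S-ADP} applies the argument to a numerical example and to more than two criteria.

\section{Bi-criteria problem of pairwise comparisons}
\label{S-BCP}

Comparing $n$ alternatives in pairs under one criterion produces a positive matrix $\bm{A}=(a_{ij})$ with $a_{ij}a_{ji}=1$. One looks for positive scores $x_{i}$ whose ratios $x_{i}/x_{j}$ are close to $a_{ij}$. The Chebyshev error on the logarithmic scale is
\begin{equation*}
\max_{i,j}\left|\log a_{ij}-\log\frac{x_{i}}{x_{j}}\right|
=
\log\max_{i,j}\frac{a_{ij}x_{j}}{x_{i}}.
\end{equation*}
A second criterion with a matrix $\bm{B}=(b_{ij})$ therefore leads to the problem
\begin{equation}
\text{minimize}
\quad
\left(\max_{i,j}\frac{a_{ij}x_{j}}{x_{i}},\ \max_{i,j}\frac{b_{ij}x_{j}}{x_{i}}\right).
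\label{P-decision}
\end{equation}
As in \cite{Krivulin2018}, we solve it over a general idempotent semifield, for matrices that need not be reciprocal and may have zero entries.

\section{Basic definitions and preliminary results}
\label{S-BDPR}

\subsection{Idempotent semifield}

We work in the setting of \cite{Krivulin2018}. Let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a commutative semiring in which addition is idempotent and the nonzero elements form a group under multiplication. The order, where $x\leq y$ means $x\oplus y=y$, is total, and every element has roots of all positive integer orders. An example is max-algebra, the nonnegative reals with the operations $\max$ and $\times$.

A finite sum is thus equal to its largest term, and the empty sum is $\mathbb{0}$. Multiplication by a nonzero element and raising to a positive rational power are strictly increasing maps.

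\subsection{Matrices and vectors}

All matrices are of order $n$ over $\mathbb{X}$. They are added and multiplied by the usual rules with $\oplus$ and $\otimes$, and compared entry by entry. The trace $\tr\bm{M}=m_{11}\oplus\cdots\oplus m_{nn}$ is linear, and a cyclic shift of the factors in a product does not change it. The spectral radius and the Kleene star of $\bm{M}$ are
\begin{equation*}
\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{M}^{k}),
\qquad
\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1},
\end{equation*}
where $\bm{I}$ is the identity matrix. We use the finite sum $\bm{M}^{\ast}$ with no restriction on $\bm{M}$.

A column vector $\bm{x}$ is regular, written $\bm{x}>\bm{0}$, if all its entries are nonzero. In this case, $\bm{x}^{-}$ is the row vector with entries $x_{i}^{-1}$. The formula $\bm{x}^{-}\bm{M}\bm{x}=\bigoplus_{i,j}x_{i}^{-1}m_{ij}x_{j}$ shows directly that
\begin{equation}
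\tr\bm{M}\leq\bm{x}^{-}\bm{M}\bm{x};
\qquad\qquad
\bm{x}^{-}\bm{M}\bm{x}\leq\theta
\iff
\bm{M}\bm{x}\leq\theta\bm{x}.
\label{I-basic}
\end{equation}

\subsection{Vector inequality}

The next lemma is classical (see \cite{Carre1971,Butkovic2010}, and \cite{Krivulin2015} for the present setting). We include its standard proof.

\begin{lemma}
\label{L-star}
If $\bm{C}\bm{x}\leq\bm{x}$, then $\bm{C}^{\ast}\bm{x}=\bm{x}$. If $\tr(\bm{C}\bm{C}^{\ast})\leq\mathbb{1}$, then the regular solutions of $\bm{C}\bm{x}\leq\bm{x}$ are exactly the vectors $\bm{C}^{\ast}\bm{u}$ with $\bm{u}>\bm{0}$.
\end{lemma}

\begin{proof}
Iterating $\bm{C}\bm{x}\leq\bm{x}$ gives $\bm{C}^{k}\bm{x}\leq\bm{x}$ for all $k$, and so $\bm{C}^{\ast}\bm{x}=\bm{x}$. Since $\bm{C}^{\ast}\bm{u}\geq\bm{u}$ is regular, it remains to verify $\bm{C}\bm{C}^{\ast}\leq\bm{C}^{\ast}$, that is, $\bm{C}^{n}\leq\bm{C}^{\ast}$, under the trace condition.

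In a term $c_{i_{0}i_{1}}\cdots c_{i_{n-1}i_{n}}$ of an entry of $\bm{C}^{n}$, two indices coincide, say $i_{p}=i_{q}$ with $p<q$. The product of the factors between them is at most $\tr\bm{C}^{q-p}\leq\tr(\bm{C}\bm{C}^{\ast})\leq\mathbb{1}$. Deleting these factors does not decrease the term, and leaves a term of the same entry of $\bm{C}^{n-(q-p)}\leq\bm{C}^{\ast}$.
\end{proof}

\subsection{Traces of products}

Let $\bm{A}$ and $\bm{B}$ be matrices with spectral radii $\mu$ and $\nu$. The theorem is stated in terms of the following functions of $s,t>\mathbb{0}$, introduced in \cite{Krivulin2018}, where $i_{1},\ldots,i_{k}\geq0$:
\begin{equation}
\begin{aligned}
G(s)
&=
\bigoplus_{k=1}^{n-1}\bigoplus_{m=1}^{n-k}\bigoplus_{i_{1}+\cdots+i_{k}=m}
s^{-k/m}\tr^{1/m}(\bm{B}\bm{A}^{i_{1}}\cdots\bm{B}\bm{A}^{i_{k}}),
\\
H(t)
&=
\bigoplus_{k=1}^{n-1}\bigoplus_{m=1}^{n-k}\bigoplus_{i_{1}+\cdots+i_{k}=m}
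t^{-m/k}\tr^{1/k}(\bm{B}\bm{A}^{i_{1}}\cdots\bm{B}\bm{A}^{i_{k}}).
\end{aligned}
\label{E-GH}
\end{equation}

A \emph{word} is a formal product $\bm{W}$ of $m$ factors $\bm{A}$ and $k$ factors $\bm{B}$ in any order, with $1\leq m+k\leq n$. It is \emph{mixed} if both letters occur. Given $\alpha,\beta>\mathbb{0}$, we define the \emph{weight} of the word and the matrix $\bm{C}$ by
\begin{equation*}
w(\bm{W})=\alpha^{-m}\beta^{-k}\tr\bm{W},
\qquad
\bm{C}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}.
\end{equation*}
Let $w_{A}$, $w_{B}$ and $w_{AB}$ be the sums (that is, the maxima) of the weights of the powers of $\bm{A}$, of the powers of $\bm{B}$, and of the mixed words.

By distributivity, $\alpha^{-1}\tr(\bm{A}\bm{C}^{\ast})$ is the largest weight of a word that begins with $\bm{A}$. A cyclic shift brings any letter to the front and preserves the weight. Hence
\begin{equation}
\alpha^{-1}\tr(\bm{A}\bm{C}^{\ast})=w_{A}\oplus w_{AB},
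\qquad
\beta^{-1}\tr(\bm{B}\bm{C}^{\ast})=w_{B}\oplus w_{AB}.
\label{E-weights}
\end{equation}
The sum of these scalars, $\tr(\bm{C}\bm{C}^{\ast})$, is the largest weight of all words.

The products in \eqref{E-GH} are all the mixed words, up to a cyclic shift. The definitions of $\mu$, $\nu$, $G$ and $H$ therefore read
\begin{align*}
\alpha^{-1}\mu&=\bigoplus_{m=1}^{n}w(\bm{A}^{m})^{1/m},
&
\alpha^{-1}G(\beta)&=\bigoplus_{\bm{W}\ \text{mixed}}w(\bm{W})^{1/m},
\\
\beta^{-1}\nu&=\bigoplus_{k=1}^{n}w(\bm{B}^{k})^{1/k},
&
\beta^{-1}H(\alpha)&=\bigoplus_{\bm{W}\ \text{mixed}}w(\bm{W})^{1/k}.
\end{align*}
Taking a root does not change how a scalar compares with $\mathbb{1}$. Thus, if $\lesseqgtr$ stands for any one of the relations $<$, $=$ and $>$, then
\begin{equation}
\begin{gathered}
w_{A}\lesseqgtr\mathbb{1}\iff\mu\lesseqgtr\alpha,
\qquad
w_{B}\lesseqgtr\mathbb{1}\iff\nu\lesseqgtr\beta,
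\\
w_{AB}\lesseqgtr\mathbb{1}\iff G(\beta)\lesseqgtr\alpha\iff H(\alpha)\lesseqgtr\beta.
\end{gathered}
\label{E-compare}
\end{equation}

\section{Solution of the bi-objective optimization problem}
\label{S-SBOP}

Over the regular vectors $\bm{x}\in\mathbb{X}^{n}$, consider the problem
\begin{equation}
\text{minimize}
\quad
f(\bm{x})=(\bm{x}^{-}\bm{A}\bm{x},\ \bm{x}^{-}\bm{B}\bm{x}),
\label{P-main}
\end{equation}
which becomes \eqref{P-decision} in max-algebra. A regular vector $\bm{x}$ is Pareto-optimal if, for regular $\bm{y}$, the componentwise inequality $f(\bm{y})\leq f(\bm{x})$ implies $f(\bm{y})=f(\bm{x})$. The values of $f$ at such vectors form the Pareto frontier.

We first describe the frontier by two equations, and then solve them.

\begin{lemma}
\label{L-frontier}
Let $\mu,\nu>\mathbb{0}$. The Pareto frontier of problem \eqref{P-main} consists of the points $(\alpha,\beta)$ with $\alpha,\beta>\mathbb{0}$ such that
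\begin{equation}
\tr(\bm{A}\bm{C}^{\ast})=\alpha,
\qquad
\tr(\bm{B}\bm{C}^{\ast})=\beta,
\label{E-frontier}
\end{equation}
where $\bm{C}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}$. Each of these points is attained exactly at the vectors $\bm{x}=\bm{C}^{\ast}\bm{u}$ with $\bm{u}>\bm{0}$.
\end{lemma}

\begin{proof}
Let $\alpha,\beta>\mathbb{0}$. By \eqref{I-basic}, a regular vector $\bm{x}$ satisfies $f(\bm{x})\leq(\alpha,\beta)$ if and only if $\bm{C}\bm{x}\leq\bm{x}$. For such a vector, $\bm{C}^{\ast}\bm{x}=\bm{x}$, and so
\begin{equation}
\begin{aligned}
\tr(\bm{A}\bm{C}^{\ast})&\leq\bm{x}^{-}\bm{A}\bm{C}^{\ast}\bm{x}=\bm{x}^{-}\bm{A}\bm{x}\leq\alpha,
\\
\tr(\bm{B}\bm{C}^{\ast})&\leq\bm{x}^{-}\bm{B}\bm{C}^{\ast}\bm{x}=\bm{x}^{-}\bm{B}\bm{x}\leq\beta.
\end{aligned}
\label{I-chain}
\end{equation}

Suppose that \eqref{E-frontier} holds. Then $\tr(\bm{C}\bm{C}^{\ast})=\mathbb{1}$, and by Lemma~\ref{L-star} the regular vectors with $f(\bm{x})\leq(\alpha,\beta)$ are the vectors $\bm{C}^{\ast}\bm{u}$ with $\bm{u}>\bm{0}$. By \eqref{I-chain}, all of them have $f(\bm{x})=(\alpha,\beta)$. Hence this point is on the frontier, and is attained as stated.

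Conversely, let $(\alpha,\beta)=f(\bm{x})$ be on the frontier. Then $\alpha,\beta>\mathbb{0}$ because both matrices are nonzero, and all weights are at most $\mathbb{1}$ by \eqref{I-chain} and \eqref{E-weights}. Assume that one of the equations fails, say $\tau=\alpha^{-1}\tr(\bm{A}\bm{C}^{\ast})<\mathbb{1}$. Since $\mu>\mathbb{0}$, we have $\tau\geq w_{A}>\mathbb{0}$. Replace $\alpha$ by $\alpha^{\prime}=\tau^{1/n}\alpha<\alpha$. The weight of a word that contains $\bm{A}$ was at most $\tau$, and is multiplied by $\tau^{-m/n}\leq\tau^{-1}$. The other weights do not change. All weights thus remain at most $\mathbb{1}$, and Lemma~\ref{L-star} provides a regular $\bm{y}$ with $f(\bm{y})\leq(\alpha^{\prime},\beta)$, which contradicts the optimality of $\bm{x}$.
\end{proof}

\begin{theorem}[Krivulin \cite{Krivulin2018}]
\label{T-main}
Suppose that $\bm{A}$ and $\bm{B}$ have spectral radii $\mu>\mathbb{0}$ and $\nu>\mathbb{0}$, and define $G$ and $H$ by \eqref{E-GH}.
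\begin{enumerate}
\item When $\mu<G(\nu)$, the Pareto frontier of problem \eqref{P-main} consists of the points $(\alpha,\beta)$ with
\begin{equation}
\mu\leq\alpha\leq G(\nu),
\qquad
\beta=H(\alpha).
\label{E-arc}
\end{equation}
\item When $\mu\geq G(\nu)$, its only point is $(\alpha,\beta)=(\mu,\nu)$.
\end{enumerate}
In both cases, the regular Pareto-optimal solutions are exactly the vectors
\begin{equation*}
\bm{x}=(\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B})^{\ast}\bm{u},
\qquad
\bm{u}>\bm{0},
\end{equation*}
where $(\alpha,\beta)$ runs over the frontier.
\end{theorem}

\begin{proof}
Lemma~\ref{L-frontier} gives the solution vectors. By \eqref{E-weights}, its equations for the frontier are
\begin{equation*}
w_{A}\oplus w_{AB}=\mathbb{1},
\qquad
w_{B}\oplus w_{AB}=\mathbb{1}.
\end{equation*}
They can hold in just two ways, which we translate by \eqref{E-compare}.
\begin{itemize}
\item[(a)] $w_{AB}=\mathbb{1}$ and $w_{A},w_{B}\leq\mathbb{1}$. This means that $\mu\leq\alpha$ and $\nu\leq\beta=H(\alpha)$. By \eqref{E-compare} at the point $(\alpha,\nu)$, the inequality $\nu\leq H(\alpha)$ is the same as $\alpha\leq G(\nu)$. Hence (a) is equivalent to \eqref{E-arc}.
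\item[(b)] $w_{AB}<\mathbb{1}$ and $w_{A}=w_{B}=\mathbb{1}$. This means that $(\alpha,\beta)=(\mu,\nu)$ and $G(\nu)<\mu$.
\end{itemize}
If $\mu\leq G(\nu)$, only (a) is possible, and if $\mu>G(\nu)$, only (b). Finally, if $\mu=G(\nu)$, then $H(\mu)=\nu$ by \eqref{E-compare}, so that \eqref{E-arc} is the single point $(\mu,\nu)$.
\end{proof}

Note that degenerate cases need no separate treatment. If $n=1$, or if all mixed words have zero trace, then $w_{AB}$, $G$ and $H$ equal $\mathbb{0}$, relations \eqref{E-compare} remain valid, and (b) applies.

We close the section by comparing the argument with that in \cite{Krivulin2018}. Both use the matrix $\bm{C}$ and the fact in Lemma~\ref{L-star}, which is quoted there and proved here. Of the binomial identity and its rearrangements, only the distributive law remains, at \eqref{E-weights}. The solution of the system for the parameters and the separate proof of duality between $G$ and $H$ are both replaced by the remark on roots that gives \eqref{E-compare}. The analysis of the boundary is replaced by Lemma~\ref{L-frontier}, where the single chain \eqref{I-chain} yields both the necessary condition on the parameters and the optimality of every point claimed. In particular, the shape of the curve $\beta=H(\alpha)$ plays no role.

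\section{Application to decision problems}
\label{S-ADP}

The results of this section are not needed for Theorem~\ref{T-main}. We first show how the weights work in a numerical problem, and then allow more criteria.

\begin{example}
Consider, in max-algebra, the problem from \cite{Krivulin2018} with the matrices
\begin{equation*}
\bm{A}
=
\begin{pmatrix}
1 & 3 & 4 & 2\\
1/3 & 1 & 1/2 & 1/3\\
1/4 & 2 & 1 & 4\\
1/2 & 3 & 1/4 & 1
\end{pmatrix},
\qquad
\bm{B}
=
\begin{pmatrix}
1 & 2 & 4 & 2\\
1/2 & 1 & 1/3 & 1/2\\
1/4 & 3 & 1 & 4\\
1/2 & 2 & 1/4 & 1
\end{pmatrix}.
\end{equation*}
As computed there, $\mu=\nu=2$, and the mixed words with two, three and four factors have traces $3/2$, $8$ and $24$, respectively.

Put $\gamma=\min(\alpha,\beta)$. The largest weight of a mixed word with four factors is $24/(\alpha\beta\gamma^{2})$. It exceeds $1$ at $(2,2)$, which excludes this point. At any other point with $\alpha,\beta\geq2$, the shorter mixed words have weights below $1$. By condition (a), the frontier is
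\begin{equation*}
\alpha\geq2,
\qquad
\beta\geq2,
\qquad
\alpha\beta\gamma^{2}=24.
\end{equation*}

A vector that attains such a point satisfies $\bm{A}\bm{x}\leq\alpha\bm{x}$ and $\bm{B}\bm{x}\leq\beta\bm{x}$, and in particular
\begin{equation*}
4x_{3}\leq\gamma x_{1},
\qquad
4x_{4}\leq\gamma x_{3},
\qquad
3x_{2}\leq\alpha x_{4},
\qquad
x_{1}/2\leq\beta x_{2}.
\end{equation*}
The product of the left-hand sides equals that of the right-hand sides, and so all four are equalities. Up to a positive factor, the solution is
\begin{equation*}
\bm{x}=\bigl(1,\ 1/(2\beta),\ \gamma/4,\ \gamma^{2}/16\bigr)^{T}.
\end{equation*}
The points $(2,3)$, $(3,2)$ and $(24^{1/4},24^{1/4})$ give the three vectors calculated in \cite{Krivulin2018}.
\end{example}

Problems with more than two criteria are named in \cite{Krivulin2018} as a topic for further study. Since Lemma~\ref{L-frontier} involves no plane geometry, it extends to them directly.

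\begin{proposition}
Suppose that $\bm{A}_{1},\ldots,\bm{A}_{r}$ have nonzero spectral radii. The Pareto frontier for minimizing $(\bm{x}^{-}\bm{A}_{1}\bm{x},\ldots,\bm{x}^{-}\bm{A}_{r}\bm{x})$ over regular $\bm{x}$ consists of the points $(\alpha_{1},\ldots,\alpha_{r})$ with nonzero coordinates such that
\begin{equation*}
\tr(\bm{A}_{l}\bm{C}^{\ast})=\alpha_{l},
\qquad
l=1,\ldots,r,
\end{equation*}
where $\bm{C}=\alpha_{1}^{-1}\bm{A}_{1}\oplus\cdots\oplus\alpha_{r}^{-1}\bm{A}_{r}$. Each of these points is attained exactly at the vectors $\bm{C}^{\ast}\bm{u}$ with $\bm{u}>\bm{0}$.
\end{proposition}

\begin{proof}
Take words with $1$ to $n$ factors in the letters $\bm{A}_{1},\ldots,\bm{A}_{r}$, and let the weight of a word be its trace, multiplied by $\alpha_{l}^{-1}$ for each occurrence of each $\bm{A}_{l}$. As at \eqref{E-weights}, the scalar $\alpha_{l}^{-1}\tr(\bm{A}_{l}\bm{C}^{\ast})$ is the largest weight of a word that contains $\bm{A}_{l}$, and $\tr(\bm{C}\bm{C}^{\ast})$ is the largest weight of all words. The proof of Lemma~\ref{L-frontier} now applies as written, with one line in \eqref{I-chain} for each matrix, and with $\bm{A}$ in the converse part replaced by a matrix $\bm{A}_{l}$ whose equation fails.
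\end{proof}

Forming $\bm{C}$, its powers and the $r$ traces tests whether a given point lies on the frontier in $O(n^{4}+rn^{2})$ scalar operations.

\section{Conclusions}

We have proved Krivulin's theorem on the bi-objective tropical problem from the definitions, under its original assumptions. A two-sided bound on each objective shows that the Pareto frontier is the solution set of two trace equations. The two cases of the theorem come from the two ways in which these equations can hold.

The equations remain valid for any number of criteria, but they then describe the frontier only implicitly. It would be of interest to derive from them an explicit parametrization for three or more criteria.

\end{document}
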